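\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\otheta}{\overline{\theta}}
\newcommand{\hx}{\widehat{x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Adaptivity Does Not Survive Non-stationarity:\\ The Sample Complexity of Best-arm Identification for Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
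\maketitle

\begin{abstract}
We study fixed-budget best-arm identification for linear bandits whose parameter may change arbitrarily over time. Given an arm set $\X\subset\R^d$, the learner must find an arm that is best, or $\varepsilon$-best, for the time-averaged parameter. Earlier work determines the order of the error exponent, but leaves the budget needed for a given confidence $1-\delta$ open by factors polynomial in $d$. In stationary environments, adaptive sampling can save such factors. We show that under non-stationarity it cannot: one randomly drawn change of the parameter turns any adaptive algorithm, exactly, into a non-adaptive one. For every arm set and every $\delta\le1/10$, as $\varepsilon\to0$, the optimal budget equals that of the best randomized non-adaptive experiment in a stationary environment, up to absolute constants, and a non-adaptive algorithm attains it. We then evaluate this budget. For $\varepsilon\lesssim1/\log d$, finding an $\varepsilon$-best arm takes between $(w^2/\log d+d\log(d/\delta))/\varepsilon^2$ and $(w^2+d\log(1/\delta))/\varepsilon^2$ samples, where $w$ is the Gaussian width of $\X$ under the best design. Both ends are attained. In particular, non-stationarity can multiply the sample complexity by $\sqrt d$, up to logarithmic factors.
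\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

An experimenter planning an A/B test has to decide how much traffic it needs, and whether the allocation of that traffic should respond to the data. In a stationary environment, responding pays. With three or more treatments, simple elimination designs have a better error exponent than the uniformly randomized trial on every instance \cite{imbens}. When treatments are described by feature vectors in $\R^d$, adaptivity can reduce even the worst-case sample size by a factor polynomial in $d$ \cite{maiti}.

Real traffic is seldom stationary. Following Abbasi-Yadkori et al.\ \cite{abbasi} and Xiong et al.\ \cite{xiong}, we let the mean rewards change arbitrarily and ask for the treatment with the highest average reward over the test. For $K$ treatments whose means are linear in their features, Xiong et al.\ showed that sampling from a G-optimal design errs with probability at most $K\exp(-T\Delta^2/(12d))$, where $T$ is the budget and $\Delta$ is the gap between the two best treatments. Maynard-Zhang et al.\ \cite{maynard} then found the right order of the exponent for every arm set.

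A test, however, is planned for an error probability such as $5\%$, and there the prefactor matters as much as the exponent. Consider a web page with $m$ slots, two choices per slot and pairwise interactions, so that $d\asymp m^2$ and $K=2^m$. To find an $\varepsilon$-best layout, the G-optimal analysis asks for order $m^3/\varepsilon^2$ visitors, while the exponent accounts for only $m^2/\varepsilon^2$. For other arm sets the ratio is as large as $d$. The polynomial gains from adaptivity in \cite{maiti} occur in just this range. So both of the experimenter's questions have remained open in non-stationary environments. We answer them as follows.

\begin{itemize}
\item \textbf{Adaptivity gives no worst-case advantage.} For any decision problem with small effects, a guarantee that an algorithm can offer in the presence of one change point is matched, in a stationary environment, by a non-adaptive algorithm with $(1+o(1))T$ samples (Theorem~\ref{thm:simulation}). For best-arm identification (BAI) we also prove a converse. Non-adaptive algorithms are therefore asymptotically optimal under non-stationarity, up to an absolute constant, on every arm set (Theorem~\ref{thm:equivalence}).
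\item \textbf{Gaussian width determines the budget.} We give upper and lower bounds on the budget needed to find an $\varepsilon$-best arm. They match within a factor $\log d$ on every arm set, and within a constant for multi-armed and multivariate tests (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item \textbf{The factor $\log d$ is real.} On some arm sets, drawing the design itself at random beats the Gaussian-width rate by this factor (Theorem~\ref{thm:tight}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:adaptivity} treats adaptivity, Section~\ref{sec:complexity} treats the sample complexity, and Section~\ref{sec:conclusion} concludes. Proofs not given in the text are in the appendices.

\section{RELATED WORK}
\label{sec:related}

Experimental design has guided BAI for stationary linear bandits since \cite{soare,fiez}. Katz-Samuels et al.\ \cite{katz} introduced designs that minimize a Gaussian width in order to avoid union bounds over large arm sets.

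\textbf{BAI in non-stationary environments.} The multi-armed version of our problem is due to \cite{abbasi} and the linear version to \cite{xiong}. The closest work is \cite{maynard}. It defines a complexity $H_{\mathrm{Adjacent}}\le 4d/\Delta^2$ from the edges of $\mathrm{conv}(\X)$ and bounds the error probability below by $\frac14e^{-4T/H_{\mathrm{Adjacent}}}$. Its upper bound is $e^{-T/(36H_{\mathrm{Adjacent}})}$ times the number of neighbors of the best arm, which can be exponential in $d$. The lower bounds of \cite{abbasi,maynard} split the horizon into two phases and use the fact that the first-phase allocation cannot depend on the second phase. We take this idea from them. They use it to compare two environments, whereas we randomize the first phase and obtain an exact simulation of the whole experiment. Models in which the variation comes from random contexts are studied in \cite{qin,hou}.

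\textbf{The power of adaptivity.} Maiti et al.\ \cite{maiti} study $\varepsilon$-best arms in stationary environments. They show that \emph{deterministic} non-adaptive designs have sample complexity of order $(w^2+d\log(1/\delta))/\varepsilon^2$, and that adaptive algorithms can be polynomially better. Their lower bound uses a Gaussian prior tailored to the design matrix. This is not possible when the design is random, as it is in our reduction, and Theorem~\ref{thm:tight} shows that the answer then changes. Fixed, randomized and adaptive designs for estimating the optimal value are compared in \cite{value}. Limits of adaptivity in sparse estimation are proved in \cite{arias}.

\textbf{Best of both worlds.} The algorithms \textsf{P1} \cite{abbasi} and \textsf{P1-RAGE} \cite{xiong} use adaptivity to do better when the environment happens to be stationary. Our results are consistent with such gains. They concern the guarantee that must hold when it is not.

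\section{PRELIMINARIES}
\label{sec:prelim}

\textbf{Notation.} We write $|x|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $g$ for a standard Gaussian vector. The set of finitely supported distributions on $\X$ is $\triangle_\X$, and $A(\lambda)=\E_{x\sim\lambda}[xx^\top]$. Put $h(\theta)=\max_{x\in\X}x^\top\theta$ and $\|\theta\|_\X=\max_{x\in\X}|x^\top\theta|$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Problem Formulation}

The arm set $\X\subset\R^d$ is compact and spans $\R^d$, where $d\ge2$. Let $K=|\X|\le\infty$. An \emph{environment} consists of parameters $\theta_1,\dots,\theta_T$ with $\|\theta_t\|_\X\le1$, fixed in advance, and independent zero-mean $1$-sub-Gaussian noises $\eta_1,\dots,\eta_T$. In round $t$ the learner plays $x_t\in\X$ and observes $r_t=x_t^\top\theta_t+\eta_t$. After round $T$ it recommends $\hx\in\X$. Let $\otheta=\frac1T\sum_t\theta_t$. We consider two tasks at accuracy $\varepsilon$.
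\begin{itemize}
\item In \emph{approximate identification}, the learner fails if $h(\otheta)-\hx^\top\otheta>\varepsilon$.
\item In \emph{exact identification}, $\X$ is finite. The learner fails if the best arm for $\otheta$ leads all others by at least $\varepsilon$ and $\hx$ is not that arm.
\end{itemize}
The second is the task of \cite{xiong}, with gap $\Delta=\varepsilon$. We mean the first unless we say otherwise.

The \emph{sample complexity} $N(\varepsilon,\delta)$ is the least $T\ge2$ for which some algorithm fails with probability at most $\delta$ in every environment. An algorithm is \emph{non-adaptive} if it draws $(x_1,\dots,x_T)$, possibly at random, before seeing any reward. Restricting to such algorithms defines $N_{\mathrm{na}}(\varepsilon,\delta)\ge N(\varepsilon,\delta)$. Throughout, $\delta\le1/10$.

\subsection{Gaussian Width}

For compact $\Z\subset\R^d$ and $\Sigma\succeq0$, let $W_\Z(\Sigma)=\E\max_{z\in\Z}z^\top\Sigma^{1/2}g$, and put $W=W_\X$. By Jensen's inequality, $W_\Z$ is non-negative and nondecreasing in $\Sigma$. By Gaussian concentration, the maximum is $\sigma$-sub-Gaussian about its mean, where $\sigma=\max_{z\in\Z}\|z\|_\Sigma$. So its variance is at most $\sigma^2$, and
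\begin{equation}
\label{eq:conc}
\P\Big(\max_{z\in\Z}|z^\top\Sigma^{1/2}g|>W_\Z(\Sigma)+\sigma u\Big)\le2e^{-u^2/2}\qquad(u\ge0).
\end{equation}
The \emph{width} of the arm set is $w=\inf_{\lambda}W(A(\lambda)^{-1})$, over $\lambda\in\triangle_\X$ with $A(\lambda)\succ0$. It satisfies \cite[Section 2.3]{maiti}
\begin{equation}
\label{eq:wrange}
c\,d\log d\le w^2\le C\,d\min\{d,\log K\}.
\end{equation}
Let $\lambda^G$ be a G-optimal design, so that $\max_x\|x\|^2_{A(\lambda^G)^{-1}}=d$ by the Kiefer--Wolfowitz theorem \cite{lattimore}. As in \cite{maiti}, let $\lambda^\circ$ be the equal mixture of $\lambda^G$ and a design that attains $w$ within a factor $2$. Then
\begin{equation}
\label{eq:design}
\max_{x\in\X}\|x\|^2_{A(\lambda^\circ)^{-1}}\le2d,\qquad W(A(\lambda^\circ)^{-1})\le3w.
\end{equation}

\subsection{Non-adaptive Experiments in Stationary Environments}

Suppose that $\theta_t\equiv\theta$ and the noise is standard Gaussian. A non-adaptive experiment is then summarized by its design matrix and its least-squares estimate. Dropping the requirement that arms be pulled a whole number of times leads to the following definition.

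A \emph{static procedure of size $n>0$} draws a seed $S$ whose law does not depend on $\theta$. The seed determines a design $\lambda_S\in\triangle_\X$ with $P=nA(\lambda_S)\succ0$. The procedure observes $Y\sim\N(\theta,P^{-1})$ and outputs a function of $(S,Y)$. It is \emph{$(\varepsilon,\delta,R)$-correct} if it fails at accuracy $\varepsilon$ with probability at most $\delta$ whenever $\|\theta\|_\X\le R$. We use three elementary operations.
\begin{itemize}
\item[(S1)] An observation with precision $P'\succeq P$ yields one with precision $P$, by adding noise.
\item[(S2)] Independent procedures can be run together, and their sizes add. Indeed, the precision-weighted mean of their observations is sufficient, so the observations can be regenerated from it.
\item[(S3)] An $(\varepsilon,\delta,R)$-correct procedure of size $n$ gives an $(a\varepsilon,\delta,aR)$-correct procedure of size $n/a^2$, by applying it to $Y/a$.
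\end{itemize}
For either task, let $\Lambda_R$ be the infimum of the sizes of $(1,\delta,R)$-correct procedures. It is nondecreasing in $R$. The \emph{static complexity} is $\Lambda(\X,\delta)=\lim_{R\to\infty}\Lambda_R$.

\section{ADAPTIVITY IN GENERAL NON-STATIONARY ENVIRONMENTS}
\label{sec:adaptivity}

The environment can split its average $\theta$ into two shares, as in a one-time pad. It first shows the learner a random vector $\xi$ that has nothing to do with $\theta$. It then shows whatever vector brings the average to $\theta$. During the first phase the learner cannot adapt to $\theta$. During the second it can, but at best it learns the second share exactly. Its remaining uncertainty concerns $\xi$, which it can no longer measure.

Formally, fix $1\le\tau<T$ and put $\alpha=\tau/T$. Let $\mathcal E(\theta,\xi)$ have standard Gaussian noise and parameters
\[
\theta_t=\xi\quad(t\le\tau),\qquad\theta_t=\frac{\theta-\alpha\xi}{1-\alpha}\quad(t>\tau).
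\]
Their average is $\theta$ for every $\xi$. An algorithm can be run in $\mathcal E(\theta,\xi)$ even when the bound $\|\theta_t\|_\X\le1$ is violated.

\begin{lemma}[Exact simulation]
\label{lem:pad}
Let $n_0>0$, let $B=n_0A(\lambda_0)\succ0$ for some $\lambda_0\in\triangle_\X$, and let $\xi\sim\N(0,B^{-1})$. For any algorithm with budget $T$ there is a static procedure of size $(\tau+n_0)/\alpha^2$ whose output, at every $\theta\in\R^d$, has the same law as the output of the algorithm in $\mathcal E(\theta,\xi)$.
\end{lemma}

\begin{proof}
Let $S$ consist of the internal randomness of the algorithm, its first $\tau$ arms and rewards, and the noises $\eta_{\tau+1},\dots,\eta_T$. The joint law of $(S,\xi)$ does not involve $\theta$. Each arm is a function of the internal randomness and earlier rewards, so the likelihood of $\xi$ is proportional to $\prod_{t\le\tau}\exp(-(r_t-x_t^\top\xi)^2/2)$. Hence, given $S$, we have $\xi\sim\N(\mu,V)$ with
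\[
V=\Big(B+\sum_{t\le\tau}x_tx_t^\top\Big)^{-1},\qquad \mu=V\sum_{t\le\tau}x_tr_t.
\]
Put $Y=\theta-\alpha(\xi-\mu)$. Given $S$, it has law $\N(\theta,P^{-1})$, where $P=\alpha^{-2}V^{-1}=\alpha^{-2}(\tau+n_0)A(\lambda_S)$ for a design $\lambda_S$. The second-phase parameter equals $(Y-\alpha\mu)/(1-\alpha)$. So the rest of the run, including the output, is a function of $(S,Y)$ that does not involve $\theta$.
\end{proof}

The lemma makes no reference to the goal of the experiment. Placing the change point late makes the simulation almost free.

\begin{theorem}[Robust guarantees are non-adaptive guarantees]
\label{thm:simulation}
Let $\beta\in(0,1)$ and $T\ge Cd^2/\beta^3$. Take any algorithm with budget $T$, with output $a$ in an arbitrary space, and any loss $\ell(\theta,a)\in[0,1]$. Let $\mathcal R(\theta)$ be the supremum of its expected loss over environments with average $\theta$, standard Gaussian noise and at most one change point. There is a non-adaptive algorithm with at most $(1+\beta)T$ pulls such that, for all $\theta$ with $\|\theta\|_\X\le\beta/20$, its expected loss in the stationary Gaussian environment with parameter $\theta$ is at most
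\[
\mathcal R(\theta)+\exp(-c\beta^3T/d).
\]
\end{theorem}

Conversely, a static procedure can be made robust to arbitrary non-stationarity at a constant-factor cost. This gives a characterization that loses no factor depending on $\X$, $d$ or $\delta$.

\begin{theorem}[Non-stationarity costs exactly the benefit of adaptivity]
\label{thm:equivalence}
For every arm set $\X$ and every $\delta\le1/10$, in both approximate and exact identification,
\[
c\,\Lambda(\X,\delta)\le\liminf_{\varepsilon\to0}\varepsilon^2N(\varepsilon,\delta)\le\limsup_{\varepsilon\to0}\varepsilon^2N_{\mathrm{na}}(\varepsilon,\delta)\le C\,\Lambda(\X,\delta).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:equivalence}.

\begin{remark}[Small changes suffice]
Take $\tau=\lfloor T/2\rfloor$ and $n_0=T$ in Lemma~\ref{lem:pad}. The static procedure still has size $O(T)$, and $\xi$ is distributed like the error of a least-squares estimate from $T$ samples. The parameter jumps once, by $(\theta-\xi)/(1-\alpha)$. So the change need only be as large as the effects being measured plus the statistical error.
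\end{remark}

\section{THE SAMPLE COMPLEXITY OF AN ARBITRARY ARM SET}
\label{sec:complexity}

\textbf{Upper bound.} Algorithm~\ref{alg:w} combines the inverse-propensity estimator of \textsf{G-BAI} \cite{xiong} with the design of \cite{maiti}.

\begin{algorithm}[ht]
\caption{Width-optimal Best-arm Identification (\textsf{W-BAI})}
\label{alg:w}
\begin{algorithmic}[1]
\REQUIRE budget $T$; arm set $\X$
\STATE Draw $x_1,\dots,x_T$ independently from the design $\lambda^\circ$ of \eqref{eq:design}, and observe $r_1,\dots,r_T$
\STATE $\htheta\leftarrow\frac1T\sum_{t=1}^TA(\lambda^\circ)^{-1}x_tr_t$
\RETURN $\hx\in\argmax_{x\in\X}x^\top\htheta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample complexity of \textsf{W-BAI}]
\label{thm:upper}
If $\varepsilon\le1$ and $T\ge C(w^2+d\log(1/\delta))/\varepsilon^2$, then \textsf{W-BAI} fails with probability at most $\delta$ in every environment, in either task.
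\end{theorem}

The proof is in Appendix~\ref{app:upper}. The bound replaces the term $d\log K$ in the budget of \textsf{G-BAI} by $w^2$. There are arm sets with $w^2\le Cd\log d$ and $d\log K\ge cd^{3/2}$ \cite[Section 2.3]{maiti}.

\textbf{Lower bound.} No algorithm can improve on Theorem~\ref{thm:upper} by more than a factor of order $\log d$, on any arm set.

\begin{theorem}[Lower bound for all algorithms]
\label{thm:lower}
For every arm set $\X$, every $\delta\le1/10$ and every $\varepsilon\le c/\log d$,
\[
N(\varepsilon,\delta)\ge\frac{c\,\Gamma}{\varepsilon^2},\qquad\text{where }\ \Gamma=\frac{w^2}{\log d}+\frac{w^4}{d\log K}+d\log\frac d\delta .
\]
The middle term is read as zero if $K=\infty$. The bound already holds for environments with one change point.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Lemma~\ref{lem:pad} leaves us with a random precision matrix $P$, and the difficulty is that the prior cannot be tailored to its value. We use a chain of priors instead. Under the prior $\N(0,\Sigma)$, the posterior mean has covariance $\Sigma'=\Sigma-(\Sigma^{-1}+P)^{-1}$. If the procedure is accurate, then $W(\Sigma')\ge W(\Sigma)-O(\varepsilon)$ for at least half of the seeds. We pick one of them, take $\Sigma'$ as the next prior, and repeat. The potential $\tr e^{\Sigma}$, familiar from matrix concentration and matrix multiplicative weights \cite{ahlswede,tsuda}, shows that $O(\log d)$ steps suffice to halve the width. So the initial width is $O(\varepsilon\log d)$.

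\textbf{Tightness.} By the middle term of $\Gamma$, Theorem~\ref{thm:upper} is optimal up to a constant whenever $w^2\asymp d\log K$. The other end of the range is attained as well.

\begin{theorem}[Random designs can save a factor $\log d$]
\label{thm:tight}
For every $k\ge2$ there is a finite arm set in dimension $d=k^2$ such that, for all $\varepsilon\le1$,
\[
N_{\mathrm{na}}(\varepsilon,1/10)\le\frac{Cw^2}{\varepsilon^2\log d}.
\]
\end{theorem}

The arms in this example are ranked lists of $k$ items with position weights $1/j$, and each item has many variants. The algorithm gives the items heavy-tailed random shares of the budget; see Appendix~\ref{app:tight}. We next record three applications, proved in Appendix~\ref{app:examples}.

\begin{corollary}
\label{cor:examples}
Let $\delta\le1/10$ and $\varepsilon\le c/\log d$.
\begin{enumerate}
\item[(i)] \textup{(A/B/n tests.)} For the standard basis with $K\ge8$ arms, exact identification with gap $\Delta\le c$ has sample complexity $\asymp K\log(K/\delta)/\Delta^2$.
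\item[(ii)] \textup{(Multivariate tests.)} For $\X=\{(1,(s_i)_i,(s_is_j)_{i<j}):s\in\{-1,1\}^m\}$, we have $N(\varepsilon,\delta)\asymp(m^3+m^2\log(1/\delta))/\varepsilon^2$.
\item[(iii)] \textup{(A polynomial price.)} For the union of the unit balls of $k$ orthogonal $k$-dimensional subspaces, with $d=k^2$, we have $N(\varepsilon,\delta)\ge cd^{3/2}/(\varepsilon^2\log d)$.
\end{enumerate}
\end{corollary}

In a stationary environment, Median Elimination solves (i) with $O(K\log(1/\delta)/\Delta^2)$ pulls \cite{evendar}. So the cost of the union bound in \cite{xiong} is unavoidable there, and non-stationarity is its cause. For the set in (iii), the adaptive algorithm of \cite{maiti} needs only $\widetilde O(d/\varepsilon^2)$ pulls in a stationary environment. One change point thus multiplies the budget by $\widetilde\Omega(\sqrt d)$.

\textbf{Theoretical limitations.} Like those of \cite{maynard,maiti}, our lower bounds use Gaussian noise. The upper bounds also cover the bounded noise of \cite{xiong}. Theorem~\ref{thm:equivalence} is asymptotic in $\varepsilon$, whereas the other theorems are not. For exact identification on a general arm set, it characterizes the sample complexity by $\Lambda$ but does not evaluate $\Lambda$ geometrically. We make no claims about computation.

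\section{CONCLUSIONS AND FUTURE WORK}
\label{sec:conclusion}

An experiment that must be valid under non-stationarity may as well be randomized in advance, as far as its worst-case budget is concerned. The budget for finding an $\varepsilon$-best arm is given by the Gaussian width of the arm set within a factor $\log d$, and that factor cannot be reduced.

Two questions remain. Is there a geometric formula for $\Lambda(\X,\delta)$ that is accurate up to constants? Theorem~\ref{thm:tight} shows that it would have to be finer than Gaussian width. And which restrictions on the drift restore the value of adaptivity? Limiting the number of changes does not.

\appendix

\section{ERROR PROBABILITY OF ALGORITHM \ref{alg:w}}
\label{app:upper}

\begin{lemma}
\label{lem:ips}
Let $A=A(\lambda)\succ0$ satisfy $\|x\|^2_{A^{-1}}\le2d$ on the support of $\lambda$. Draw the arms independently from $\lambda$ and put $\htheta=\frac1T\sum_tA^{-1}x_tr_t$. Let $\Z$ be compact and $\sigma=\max_{z\in\Z}\|z\|_{A^{-1}}$. If $T\ge Cd\log(d/\delta)$, then in every environment, with probability at least $1-\delta$,
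\[
\max_{z\in\Z}|z^\top(\htheta-\otheta)|\le\frac{C\big(W_\Z(A^{-1})+\sigma\sqrt{\log(1/\delta)}\big)}{\sqrt T}.
\]
\end{lemma}

\begin{proof}
Write $\|v\|=\max_{z\in\Z}|z^\top v|$ and $u_t=A^{-1}x_tr_t$. The $u_t$ are independent with means $\theta_t$. Since $\E[r_t^2\mid x_t]\le2$, each $z^\top\sum_t(u_t-\theta_t)$ has variance at most $2T\sigma^2$. For $y\ge4\sigma\sqrt T$, its absolute value is therefore below $y/2$ with probability at least $1/2$. Symmetrization for probabilities \cite[Lemma 2.3.7]{vdv} gives, with independent random signs $s_t$,
\begin{equation}
\label{eq:sym}
\P\Big(\Big\|\sum_t(u_t-\theta_t)\Big\|>y\Big)\le4\,\P\Big(\Big\|\sum_ts_tr_tA^{-1}x_t\Big\|>y/4\Big).
\end{equation}
By the matrix Chernoff bound \cite[Theorem 1.1]{tropp}, $\sum_tx_tx_t^\top\preceq2TA$ except with probability $d(e/4)^{T/(2d)}\le\delta/8$. Condition on arms for which this holds.

The variables $s_tr_t$ are then independent and symmetric, and $\P(|r_t|>v)\le C\,\P(|2g_1|>v)$ for all $v>0$. By the contraction principle for dominated tails \cite[Lemma 4.6]{ledoux}, replacing them by $Cg_t$, with $g_t$ independent standard Gaussians, can only increase the expectation of a convex increasing function of the seminorm. The vector $\sum_tg_tA^{-1}x_t$ has covariance at most $2TA^{-1}$. Gaussian concentration now gives, for all $\nu>0$,
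\[
\E\exp\Big(\nu\Big\|\sum_ts_tr_tA^{-1}x_t\Big\|\Big)\le2\exp\big(C\nu\sqrt T\,W_\Z(A^{-1})+C\nu^2T\sigma^2\big).
\]
By Chernoff's bound, the seminorm exceeds $C\sqrt T(W_\Z(A^{-1})+\sigma\sqrt{\log(1/\delta)})$ with conditional probability at most $\delta/8$. Substitute into \eqref{eq:sym}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:wrange}, $T\ge Cd\log(d/\delta)$. Lemma~\ref{lem:ips} with $\Z=\X$ and \eqref{eq:design} give $\|\htheta-\otheta\|_\X\le\varepsilon/4$ with probability at least $1-\delta$. On this event $h(\otheta)-\hx^\top\otheta\le\varepsilon/2$, which is a success in both tasks.
\end{proof}

\section{LOWER BOUNDS}
\label{app:lower}

\subsection{Reduction to Static Procedures}

\begin{lemma}
\label{lem:reduce}
In either task, there is an $(\varepsilon,1.1\delta,1/4)$-correct static procedure of size at most $3N(\varepsilon,\delta)+C(w^2+d\log(1/\delta))$.
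\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pad} to an algorithm attaining $T=N(\varepsilon,\delta)$, with $\tau=\lfloor T/2\rfloor$, $\lambda_0=\lambda^\circ$ and $n_0=C(w^2+d\log(1/\delta))$. Since $\alpha\in[1/3,1/2]$, the size is at most $3T+9n_0$. By \eqref{eq:conc} and \eqref{eq:design}, $\|\xi\|_\X\le1/2$ except with probability $\delta/10$. For such $\xi$ and for $\|\theta\|_\X\le1/4$, all parameters of $\mathcal E(\theta,\xi)$ have norm at most $1$. The algorithm therefore fails there with probability at most $\delta$.
\end{proof}

\subsection{A Lower Bound for Random Designs}

\begin{proposition}
\label{prop:static}
Let $\varepsilon\le c/\log d$. Every $(\varepsilon,1.1\delta,1/4)$-correct static procedure for approximate identification has size at least $c\Gamma/\varepsilon^2$.
\end{proposition}

\begin{proof}
\textbf{Normalization.} Put $L=\log(4d)$. Let $n$ be the larger of the size and $C_0w^2L$, for a large absolute constant $C_0$. By (S1), we may suppose that the precision is $P=nA(\lambda_S)+nA(\lambda^\circ)$. The design matrices form a compact convex set, so $\E P=2nA(\bar\lambda)$ for some $\bar\lambda\in\triangle_\X$. Change coordinates by $x\mapsto(\E P)^{-1/2}x$ and $\theta\mapsto(\E P)^{1/2}\theta$, which preserves all rewards. Put $D=\sqrt{2d/n}$ and $\omega=W(I)$ in the new coordinates. By \eqref{eq:design} and the definition of $w$,
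\begin{equation}
\label{eq:normal}
\E P=I,\qquad\max_{x\in\X}|x|\le D,\qquad A(\bar\lambda)=\frac{D^2}{4d}I,\qquad\frac w{\sqrt{2n}}\le\omega\le\frac{3w}{\sqrt n}.
\end{equation}
By \eqref{eq:wrange} and the choice of $C_0$,
\begin{equation}
\label{eq:radius}
8\sqrt L\,(\omega+4D)\le1/4.
\end{equation}
The KL divergence between the laws of $(S,Y)$ at $\theta$ and $\theta'$ is $\frac12\E\|\theta-\theta'\|_P^2=\frac12|\theta-\theta'|^2$. We will also use the following consequence of data processing, valid for any laws $\P,\mathbb Q$ and any event $E$:
\begin{equation}
\label{eq:dp}
\P(E)\log(1/\mathbb Q(E))\le\KL(\P\|\mathbb Q)+\log2 .
\end{equation}
We call $h(\theta)-\hx^\top\theta$ the regret.

\textbf{Step 1: two points.} Let $x,x'$ be independent draws from $\bar\lambda$. By \eqref{eq:normal}, $\E|x|^2=D^2/4$ and $|\E x|^2\le D^2/(4d)$, so $\E|x-x'|^2\ge D^2/4$. Fix two arms with $|x-x'|\ge D/2$, and let $\theta=\frac{6\varepsilon}D\cdot\frac{x-x'}{|x-x'|}$. Then $\|\theta\|_\X\le6\varepsilon\le1/4$. The regrets of any arm at $\theta$ and at $-\theta$ sum to $h(\theta)+h(-\theta)\ge3\varepsilon$, so no arm succeeds at both. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{lattimore} gives $2.2\delta\ge\frac12\exp(-72\varepsilon^2/D^2)$. Since $\delta\le1/10$,
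\begin{equation}
\label{eq:step1}
D\sqrt{\log(1/\delta)}\le C\varepsilon .
\end{equation}

\textbf{Step 2: finite subsets.} Let $\Z\subseteq\X$ have $M$ elements, $2\le M<\infty$, and put $\omega_\Z=W_\Z(I)$. We claim that
\begin{equation}
\label{eq:step2}
\frac{\omega_\Z^2}{D\sqrt{\log M}}\le C\varepsilon .
\end{equation}
If $\omega_\Z\le14D$, this follows from \eqref{eq:step1}. Otherwise let $J=\argmax_{z\in\Z}z^\top g$ and $\phi=\E[g\mid J]$. This vector has four properties.
\begin{enumerate}
\item[(a)] $\E|\phi|^2\le2\log M$, a bound of the type used in \cite{russo}. Indeed, for an event $F$ and $v=\E[g\mid F]$, Jensen's inequality gives $e^{|v|^2}\le e^{|v|^2/2}/\P(F)$. So $\E|\phi|^2$ is at most twice the entropy of $J$.
\item[(b)] For fixed $x\in\X$, the variable $x^\top\phi$ is $D$-sub-Gaussian by Jensen's inequality. Hence $\P(x^\top\phi\ge\omega_\Z/4)\le\exp(-\omega_\Z^2/(32D^2))$.
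\item[(c)] We have $h(\phi)\ge J^\top\phi=\E[\max_{z\in\Z}z^\top g\mid J]$, which has mean $\omega_\Z$ and variance at most $D^2$. Hence $\P(h(\phi)\le\omega_\Z/2)\le1/8$.
\item[(d)] We have $\E\|\phi\|_\X\le\E\|g\|_\X\le\omega+2D$. Hence $\P(\|\phi\|_\X>1/4)\le1/8$ by \eqref{eq:radius}.
\end{enumerate}
Run the procedure at $\theta=s\phi$, drawn independently of the seed, where $s=\omega_\Z/(16D\sqrt{\log M})$. We have $s\le1$ because $\omega_\Z\le D\sqrt{2\log M}$. Compare the law of $(\phi,S,Y)$ with the law in which $Y$ is centered at $0$ instead. By (a), the divergence is at most $s^2\log M=\omega_\Z^2/(256D^2)$. Under the second law, $\hx$ is independent of $\phi$. So (b) and \eqref{eq:dp} give
\[
\P(\hx^\top\phi\ge\omega_\Z/4)\le\frac18+\frac{32\log2}{14^2}\le\frac14 .
\]
Together with (c) and (d), this shows that with probability at least $1/2$, both $\|\theta\|_\X\le1/4$ and the regret exceeds $s\omega_\Z/4$. Correctness forces $\varepsilon\ge s\omega_\Z/4$, which is \eqref{eq:step2}.

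\textbf{Step 3: a well-separated subset.} By \eqref{eq:normal}, the mean squared distance of $x\sim\bar\lambda$ from any subspace of dimension at most $d/2$ is at least $D^2/8$. As in the Dvoretzky--Rogers lemma, we can therefore choose $M=\lfloor d/2\rfloor+1$ arms, each at distance at least $D/\sqrt8$ from the span of the earlier ones. For this set, Sudakov's minoration \cite[Theorem 3.18]{ledoux} gives $\omega_\Z\ge cD\sqrt{\log M}$. By \eqref{eq:step2},
\begin{equation}
\label{eq:step3}
D\sqrt L\le C\varepsilon .
\end{equation}

\textbf{Step 4: one link of the chain.} We claim that for every $0\prec\Sigma\preceq4LI$ there is $0\prec\Sigma'\preceq\Sigma$ with
\begin{equation}
\label{eq:link}
W(\Sigma)-W(\Sigma')\le C\varepsilon,\qquad\tr e^{\Sigma'}\le\frac78\tr e^{\Sigma}+\frac{ed}8 .
\end{equation}
Draw $\theta\sim\N(0,\Sigma)$ independently of the seed. By \eqref{eq:conc} and \eqref{eq:radius}, the regret exceeds $\varepsilon$ with probability at most $0.11+2e^{-8}\le1/8$. Call a seed \emph{good} if the conditional probability of this event is at most $1/4$. By Markov's inequality, the seed is good with probability at least $1/2$.

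Fix a good seed and let $V=(\Sigma^{-1}+P)^{-1}$, so that $0\prec V\prec\Sigma$. The posterior mean $\mu$ has law $\N(0,\Sigma-V)$, and $\theta-\mu\sim\N(0,V)$ is independent of $Y$. The regret is at least
\[
h(\theta)-h(\mu)-\hx^\top(\theta-\mu).
\]
The three terms have means $W(\Sigma)$, $W(\Sigma-V)$ and $0$. Each has standard deviation at most $2\sqrt LD$. The whole expression is at most $\varepsilon$ with probability at least $3/4$. Chebyshev's inequality and \eqref{eq:step3} give
\[
W(\Sigma)-W(\Sigma-V)\le\varepsilon+12\sqrt LD\le C\varepsilon .
\]
So $\Sigma'=\Sigma-V$ satisfies the first inequality of \eqref{eq:link} for every good seed.

We show that it satisfies the second for some good seed. Let $V'=(\Sigma^{-1}+P+I)^{-1}$, so that $V'\preceq V$ and $V'\preceq I$. Use monotonicity of the trace exponential, the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$, and $e^{-u}\le1-u/2$ on $[0,1]$. They give
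\[
\tr e^{\Sigma-V}\le\tr e^{\Sigma-V'}\le\tr(e^\Sigma e^{-V'})\le\tr\big(e^\Sigma(I-V'/2)\big).
\]
Since $\E[P\mid\text{good}]\preceq2I$ and the inverse is operator convex and decreasing, $\E[V'\mid\text{good}]\succeq(\Sigma^{-1}+3I)^{-1}$. Let $s_1,\dots,s_d$ be the eigenvalues of $\Sigma$. Then
\[
\E[\tr e^{\Sigma-V}\mid\text{good}]\le\sum_{i=1}^de^{s_i}\Big(1-\frac{s_i}{2(1+3s_i)}\Big)\le\frac78\tr e^\Sigma+\frac{ed}8 .
\]
In the last step, the bracket is at most $7/8$ when $s_i\ge1$, and $e^{s_i}\le\frac78e^{s_i}+\frac e8$ when $s_i<1$. Some good seed does at least as well as the average, which proves \eqref{eq:link}.

\textbf{Step 5: the chain.} Start at $\Sigma_0=4LI$ and apply \eqref{eq:link} $j=\lceil32L\rceil$ times. Then
\[
\tr e^{\Sigma_j}\le(7/8)^j\,de^{4L}+ed\le4d=e^L,
\]
so $\Sigma_j\preceq LI$. Therefore $2\sqrt L\,\omega-\sqrt L\,\omega\le W(\Sigma_0)-W(\Sigma_j)\le CL\varepsilon$, that is,
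\begin{equation}
\label{eq:step5}
\omega\le C\sqrt L\,\varepsilon .
\end{equation}

\textbf{Conclusion.} Substitute $D^2=2d/n$ and $\omega^2\ge w^2/(2n)$ into \eqref{eq:step1}, \eqref{eq:step3} and \eqref{eq:step5}. If $K<\infty$, substitute them also into \eqref{eq:step2} with $\Z=\X$. This gives $n\ge c\Gamma/\varepsilon^2$. When $\varepsilon\log d$ is below a small absolute constant, the right side exceeds $C_0w^2L$. Hence $n$ is the size of the procedure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $w^2+d\log(1/\delta)\le C\Gamma\log d$. Lemma~\ref{lem:reduce} and Proposition~\ref{prop:static} thus give $3N(\varepsilon,\delta)+C\Gamma\log d\ge c\Gamma/\varepsilon^2$. When $\varepsilon\log d$ is small enough, the second term on the left is at most half of the right side. Only the environments $\mathcal E(\theta,\xi)$ were used.
\end{proof}

\section{EQUIVALENCE WITH NON-ADAPTIVE EXPERIMENTS}
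\label{app:equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Apply Lemma~\ref{lem:pad} with $\tau=T-\lceil\beta T/10\rceil$, $n_0=\beta T/5$ and $\lambda_0=\lambda^G$. Then $\beta/10\le1-\alpha\le\beta/5$, and the size is $n=T/\alpha+n_0/\alpha^2\le(1+9\beta/16)T$.

If $\|\theta\|_\X$ and $\|\xi\|_\X$ are at most $\beta/20$, then all parameters of $\mathcal E(\theta,\xi)$ have norm at most $1$. Writing $\xi=B^{-1/2}g$, we have $\|\xi\|_\X\le\sqrt{d/n_0}\,|g|$. Since $T\ge Cd^2/\beta^3$,
\[
\P(\|\xi\|_\X>\beta/20)\le\P\big(|g|^2>\beta^3T/(2000d)\big)\le\exp(-c\beta^3T/d).
\]
So the static procedure satisfies the stated bound on the loss.

It remains to implement it. By Carath\'eodory's theorem, we may take $\lambda_S$ to be supported on at most $d(d+1)/2+1\le d^2$ arms. Pull each such arm $x$ exactly $\lceil n\lambda_S(x)\rceil$ times, form the least-squares estimate, and use (S1). This takes at most $n+d^2\le(1+\beta)T$ pulls.
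\end{proof}

Theorem~\ref{thm:equivalence} needs two more lemmas. The first absorbs constant factors in the error probability.

\begin{lemma}
\label{lem:boost}
Let $R\ge C\log d$. In either task, a $(1,1.1\delta,2R)$-correct static procedure of size $n$ yields a $(1,2\delta/3,R)$-correct one of size at most $Cn$.
\end{lemma}

\begin{proof}
For exact identification, take the majority vote of three copies, using (S2). It fails with probability at most $3(1.1\delta)^2\le2\delta/3$.

For approximate identification, run two copies. Choose between their outputs using an independent observation of precision $n_1A(\lambda^G)$, where $n_1=8d\log(2/\delta)$. The estimated difference of their values has variance at most $4d/n_1$. So we choose a candidate that is worse than the other by more than $1$ with probability at most $\delta/2$. The result fails at accuracy $2$ with probability at most $(1.1\delta)^2+\delta/2\le2\delta/3$. By (S3) we obtain a $(1,2\delta/3,R)$-correct procedure of size $4(2n+n_1)$. Finally, $n_1\le Cn$ by (S3) and Proposition~\ref{prop:static} with $\varepsilon=1/(8R)$.
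\end{proof}

The second lemma produces a Gaussian observation from non-stationary data. The covariance of the inverse-propensity estimator involves $\frac1T\sum_t\theta_t\theta_t^\top$, which the learner does not know. After normalization this matrix has trace at most $1$, so ignoring it costs only a constant factor in probability.

\begin{lemma}
\label{lem:robust}
For each $d$ there is a function $\psi_d$, with $\psi_d(T)\to0$ as $T\to\infty$, for which the following holds. Let the arms be drawn independently from a design $\lambda$ as in Lemma~\ref{lem:ips}. From the data and independent randomness, one can compute $Y'$ such that in every environment and for every Borel set $E$,
\[
\P(Y'\in E)\le\tfrac65\,\P(Y\in E)+\psi_d(T),\qquad\text{where }Y\sim\N\big(\otheta,4(TA)^{-1}\big).
\]
\end{lemma}

\begin{proof}
Put $v_t=A^{-1/2}x_tr_t$. These vectors are independent, with means $\mu_t=A^{1/2}\theta_t$. They satisfy $|\mu_t|\le1$, $\E v_tv_t^\top\preceq2I$ and $\E|v_t|^4\le Cd^2$. Let
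\[
\widehat M=\frac1T\sum_tv_tv_t^\top,\qquad M=\E\widehat M,\qquad Q=\frac1T\sum_t\mu_t\mu_t^\top .
\]
With independent standard Gaussian vectors $g,g'$, and with $(\cdot)_+$ the positive part of a symmetric matrix, define
\[
Y'=A^{-1/2}\Big(\frac1T\sum_tv_t+\frac{(3I-\widehat M)_+^{1/2}g'+g}{\sqrt T}\Big).
\]
Then $\sqrt TA^{1/2}(Y'-\otheta)=U+g$, where $U=T^{-1/2}\sum_t(v_t-\mu_t)+(3I-\widehat M)_+^{1/2}g'$.

Let $\psi_d(T)$ be the supremum, over arm sets, designs and environments, of the total variation distance between the law of $U+g$ and $\N(0,4I-Q)$. Suppose that it does not tend to zero. Take a sequence of instances with $T\to\infty$ along which the distance stays bounded below, and pass to a subsequence along which $M\to M_\infty$ and $Q\to Q_\infty$.

The fourth-moment bound gives $\widehat M\to M_\infty$ in probability. By Lyapunov's central limit theorem, it also gives $T^{-1/2}\sum_t(v_t-\mu_t)\Rightarrow\N(0,M_\infty-Q_\infty)$. Since $M_\infty\preceq2I$, it follows that $U\Rightarrow\N(0,3I-Q_\infty)$. The density of $U+g$ at $y$ is $\E\varphi(y-U)$, where $\varphi$ is the standard Gaussian density, so it converges pointwise. By Scheff\'e's lemma, $U+g$ converges to $\N(0,4I-Q_\infty)$ in total variation. So does $\N(0,4I-Q)$, a contradiction.

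Finally, $\tr Q\le1$. The ratio of the densities of $\N(0,4I-Q)$ and $\N(0,4I)$ is therefore at most $\det(I-Q/4)^{-1/2}\le(3/4)^{-1/2}<6/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
\textbf{Lower bound.} For small $\varepsilon$, Lemma~\ref{lem:reduce}, (S3) and Lemma~\ref{lem:boost} give
\[
\Lambda_{1/(8\varepsilon)}\le C\varepsilon^2\big(N(\varepsilon,\delta)+w^2+d\log(1/\delta)\big).
\]
Let $\varepsilon\to0$. Together with Theorem~\ref{thm:upper}, this also shows that $\Lambda$ is finite.

\textbf{Upper bound.} Fix $n>\Lambda$ and let $\varepsilon$ be small. There is a $(1,\delta,2/\varepsilon)$-correct procedure of size $n$. By Lemma~\ref{lem:boost} and (S3), there is an $(\varepsilon,2\delta/3,1)$-correct procedure of size $n'=Cn/\varepsilon^2$.

Put $T=\lceil8n'\rceil$. Draw the seed $S$ of this procedure, and then draw $T$ arms independently from $\lambda=(\lambda_S+\lambda^G)/2$. This is non-adaptive. Since $4(TA(\lambda))^{-1}\preceq P^{-1}$, we can add independent Gaussian noise of covariance $P^{-1}-4(TA(\lambda))^{-1}$ to the vector $Y'$ of Lemma~\ref{lem:robust}, and pass the result to the procedure. Every environment has $\|\otheta\|_\X\le1$. Applying the lemma conditionally on $S$ and on the added noise bounds the failure probability by $\frac65\cdot\frac{2\delta}3+\psi_d(T)$. This is at most $\delta$ for small $\varepsilon$. Hence $\limsup\varepsilon^2N_{\mathrm{na}}\le Cn$. Let $n\downarrow\Lambda$.
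\end{proof}

\section{AN ARM SET ON WHICH RANDOM DESIGNS HELP}
\label{app:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Split $\R^d$ into $k$ blocks of dimension $k$, and write $\theta[i]$ for block $i$ of $\theta$. Let $H_n=\sum_{j\le n}1/j$ and $H=H_k\asymp\log d$. Put $\gamma=1/(2H)$. Let $\mathcal U$ be a finite $\gamma$-net of the unit sphere of $\R^k$ that contains the standard basis. Define
\[
\X=\Big\{\Big(\frac{u_1}{\pi(1)},\dots,\frac{u_k}{\pi(k)}\Big):\ \pi\text{ a permutation of }\{1,\dots,k\},\ u_i\in\mathcal U\cup\{0\}\Big\}.
\]
It contains the standard basis of $\R^d$. Put $b_i(\theta)=\max_{u\in\mathcal U}u^\top\theta[i]$, which lies between $|\theta[i]|/2$ and $|\theta[i]|$. Then $h(\theta)=F(b(\theta))$, where $F(b)=\max_\pi\sum_ib_i/\pi(i)$. The function $F$ is monotone, and lowering all coordinates by $s$ lowers it by $sH$. For $b\ge0$,
\begin{equation}
\label{eq:layer}
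F(b)=\int_0^\infty H_{n_b(y)}\,dy,\qquad n_b(y)=\#\{i:b_i>y\}.
\end{equation}

\textbf{The width.} Let $A=A(\lambda)\succ0$. Every arm has $|x|^2\le2$, so $\tr A\le2$. At least $k/2$ diagonal blocks therefore have $\tr A_{ii}\le4/k$. Let $G\sim\N(0,A^{-1})$. For these blocks,
\begin{equation}
\label{eq:block}
\E|G[i]|^2=\tr\big((A^{-1})_{ii}\big)\ge\tr\big((A_{ii})^{-1}\big)\ge k^2/\tr A_{ii}\ge k^3/4 .
\end{equation}
The first and second moments of the norm of a Gaussian vector are comparable, so $\E|G[i]|\ge ck^{3/2}$. Giving these blocks the top positions shows that $w^2\ge ck^3H^2$. It thus suffices to achieve regret $C\sqrt{k^3H/T}$ with probability $9/10$ whenever $T\ge Ck^3$.

\textbf{The algorithm.} Draw independent weights $a_1,\dots,a_k$ with $\P(a_i\ge s)=s^{-2}$ for $s\ge1$. Let $\lambda$ give each standard basis vector of block $i$ the mass $\frac1{2d}+\frac{a_i}{2k\sum_ja_j}$. Draw the arms independently from $\lambda$, and assign each round to $\mathcal T_1$ or $\mathcal T_2$ by a fair coin. For $l=1,2$ put
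\[
\htheta^{\,l}=\frac2T\sum_{t\in\mathcal T_l}A(\lambda)^{-1}x_tr_t,\qquad\otheta^{\,l}=\frac2T\sum_{t\in\mathcal T_l}\theta_t .
\]
Let $\widehat u_i$ maximize $u^\top\htheta^{\,1}[i]$ over $\mathcal U$. Among the arms with $u_i\in\{\widehat u_i,0\}$ for all $i$, recommend one that maximizes $x^\top\htheta^{\,2}$.

\textbf{Estimation errors.} We discard four events, each of probability at most $1/50$. First, by Markov's inequality we may assume that $\sum_ja_j\le100k$. The diagonal matrix $A(\lambda)$ is then at least $a_i/(200d)$ on block $i$. Second, $|\theta_t[i]|\le2b_i(\theta_t)\le2$, so $\E|\otheta^{\,1}-\otheta|^2\le4k/T$. We may therefore assume that $|\otheta^{\,1}-\otheta|=|\otheta^{\,2}-\otheta|\le C\sqrt{k/T}$.

Given the weights and the coins, $\htheta^{\,1}$ and $\htheta^{\,2}$ are independent. Moreover, $\htheta^{\,l}/2$ is the estimator of Lemma~\ref{lem:ips} for the environment in which $\theta_t$ and $\eta_t$ are set to zero outside $\mathcal T_l$. For the third event, apply that lemma with $l=1$ to the unit ball of each block, at level $1/(50k)$. For the fourth, apply it with $l=2$ to the $k$ vectors $\widehat u_i$, at level $1/50$. Using $a_i\le100k$ to absorb $\otheta^{\,l}-\otheta$, we obtain for all $i$
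\begin{equation}
\label{eq:errors}
e_i:=|\htheta^{\,1}[i]-\otheta[i]|\le\frac\kappa{\sqrt{a_i}},\qquad|\widehat u_i^\top(\htheta^{\,2}[i]-\otheta[i])|\le\kappa',
\end{equation}
where $\kappa=C\sqrt{k^3/T}$ and $\kappa'=C\sqrt{k^2H/T}$.

\textbf{Loss within a block.} Let $b=b(\otheta)$. Suppose that $b_i>0$ and that $u_i^*$ attains it. The vectors $u_i^*$ and $\widehat u_i$ lie within $\gamma$ of the directions of $\otheta[i]$ and $\htheta^{\,1}[i]$, respectively. These directions differ by at most $2e_i/|\otheta[i]|$. Hence $|u_i^*-\widehat u_i|\le2\gamma+2e_i/b_i$; this is trivial if $\htheta^{\,1}[i]=0$. It follows that
\[
b_i-\widehat u_i^\top\otheta[i]\le(u_i^*-\widehat u_i)^\top(\otheta[i]-\htheta^{\,1}[i])\le2\gamma\kappa+\frac{2\kappa^2}{a_ib_i}.
\]
Put $\widetilde b_i=(b_i-2\kappa^2/(a_ib_i))_+$, with $\widetilde b_i=0$ if $b_i=0$. The best arm considered in the last step has value at least $F(\widetilde b)-2\gamma\kappa H=F(\widetilde b)-\kappa$. By \eqref{eq:errors}, each of those arms is estimated within $H\kappa'$. Since $H^2\le Ck$, the regret is at most
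\begin{equation}
\label{eq:regret}
F(b)-F(\widetilde b)+\kappa+2H\kappa'\le F(b)-F(\widetilde b)+C\kappa\sqrt H .
\end{equation}

\textbf{Averaging over the weights.} The vector $b$ is deterministic, and $\widetilde b$ depends only on the weights. Let $\zeta=\kappa/\sqrt H$ and $y_0=2\kappa\sqrt H$, so that $\zeta y_0=2\kappa^2$. If $b_i>y+\zeta$ and $a_i\ge y_0/y$, then $\widetilde b_i>y$. Hence $n_{\widetilde b}(y)$ is at least a binomial variable with parameters $n_b(y+\zeta)$ and $q(y)=\min\{1,(y/y_0)^2\}$. From $H_n=\int_0^1\frac{1-(1-s)^n}s\,ds$ we get
\[
\E H_{\mathrm{Bin}(n,q)}=\int_0^q\frac{1-(1-s)^n}s\,ds\ge H_n-\log(1/q).
\]
So \eqref{eq:layer} gives
\[
\E F(\widetilde b)\ge\int_0^\infty H_{n_b(y+\zeta)}\,dy-\int_0^{y_0}2\log\frac{y_0}y\,dy\ge F(b)-\zeta H-2y_0=F(b)-5\kappa\sqrt H .
\]
Since $F(\widetilde b)\le F(b)$, Markov's inequality gives $F(b)-F(\widetilde b)\le250\kappa\sqrt H$ outside a fifth event of probability at most $1/50$. By \eqref{eq:regret}, the regret is at most $C\sqrt{k^3H/T}$ with probability at least $9/10$.
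\end{proof}

\section{PROOF OF COROLLARY \ref{cor:examples}}
\label{app:examples}

The upper bounds in (i) and (ii) follow from Theorem~\ref{thm:upper} and \eqref{eq:wrange}.

\textbf{(i)} Lemma~\ref{lem:reduce} gives a $(\Delta,1.1\delta,1/4)$-correct procedure of size $n\le3N+CK\log(K/\delta)$. Its precision has trace $n$. Let $\P_0$ and $\P_i$ be its laws at $\theta=0$ and at $\theta=\Delta\mathbf e_i$. Fewer than $K/2$ indices have $\E P_{ii}>2n/K$, and fewer than $K/2$ have $\P_0(\hx=\mathbf e_i)>2/K$. Fix an index $i$ with neither property. Both divergences between $\P_0$ and $\P_i$ are at most $n\Delta^2/K$, and $\P_i(\hx\ne\mathbf e_i)\le1.1\delta$. Applying \eqref{eq:dp} in both directions gives
\[
\frac{n\Delta^2}K\ge\max\Big\{0.89\log\frac K2,\ \frac34\log\frac1{1.1\delta}\Big\}-\log2\ge c\log\frac K\delta .
\]
For $\Delta\le c$ this implies $N\ge cK\log(K/\delta)/\Delta^2$.

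\textbf{(ii)} Here $d\asymp m^2$ and $\log K\asymp m$. By Theorem~\ref{thm:lower}, it suffices to show that $w^2\ge cdm$. By \eqref{eq:wrange}, we may assume that $m$ is large. Let $A=A(\lambda)\succ0$, so that $\tr A=d$. A uniformly random arm has $\E xx^\top=I$, so at least half of the arms satisfy $\|x\|_A^2\le2d$.

By Hoeffding's inequality, all but a fraction $2e^{-m/8}$ of sign vectors lie at Hamming distance between $m/4$ and $3m/4$ from any given one. We can therefore greedily choose $e^{m/8}/4$ arms with $\|x\|_A^2\le2d$ whose sign vectors have pairwise distances in this range. Any two of them differ in at least $3m^2/16$ interaction coordinates. By the Cauchy--Schwarz inequality,
\[
\|x-x'\|^2_{A^{-1}}\ge\frac{|x-x'|^4}{\|x-x'\|_A^2}\ge cd .
\]
Sudakov's minoration gives $W(A^{-1})^2\ge cdm$.

\textbf{(iii)} Every design has $\tr A\le1$, so some diagonal block has trace at most $1/k$. As in \eqref{eq:block}, this gives $w^2\ge ck^3=cd^{3/2}$. Now apply Theorem~\ref{thm:lower}. \qed

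\end{document}
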